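# A SHORT PROOF OF THE TRACIAL NEWTON POLYTOPE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton cyclic chip method of Burgdorf, Cafuta, Klep and Povh rests on a theorem that bounds the words needed to write a real polynomial in symmetric noncommuting variables as a sum of hermitian squares and commutators. This note gives a short, self-contained proof of that theorem. Each word is encoded by a $2\times2$ integer matrix. Among the words of top weighted degree in a decomposition, one whose matrix has the largest norm has a hermitian square that cannot cancel. The argument also shows that repeatedly deleting zero diagonal entries of the Gram matrix removes every word that the Newton polytope excludes.

## 1. Introduction

Suppose that a real polynomial $f$ in symmetric noncommuting variables (an nc polynomial) equals $\sum_i g_i^*g_i$ up to commutators. Which words can occur in the $g_i$? The main theorem of [BCKP11] answers that their exponent vectors lie in one half of the Newton polytope of $f$, formed after collecting the terms that are rotations of one another. We give a simpler proof of this theorem.

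### 1.1. Motivation.

A decomposition into hermitian squares and commutators certifies that $f$ has nonnegative trace on all tuples of real symmetric matrices. Klep and Schweighofer studied such certificates in connection with Connes' embedding problem [KS08a] and the Bessis-Moussa-Villani conjecture [KS08b]. They can be found by semidefinite programming, provided one has a finite list of words that suffices for the $g_i$.

For commuting variables such a list comes from Reznick's theorem [Rez78]: the square of an extreme monomial cannot cancel against a product of two different monomials. Modulo commutators the difficulty is that $w^*w$ can be a rotation of $u^*v$ with $u\ne v$. This can happen even when the three words have the same exponent vector and $w$ is lexicographically first among them (Example 3.5). One needs a suitable notion of an extreme word.

### 1.2. Related work and contribution.

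The Gram matrix method for commuting variables is due to Choi, Lam and Reznick [CLR95]. Klep and Povh [KP10] found a word reduction for sums of hermitian squares without commutators. The tracial theorem is [BCKP11, Proposition 3.7], and its polytope form is [BCKP11, Lemma 3.8]. The method also appears in [BCKP13] and [BKP16]; our numbering and comparisons refer to [BCKP11]. The part of that paper on rational certificates is a separate subject and is not treated here.

The proof in [BCKP11] compares weighted degrees through canonical representatives and splits each $g_i$ into a top homogeneous part and a remainder. It then invokes [KS08b, Lemma 3.2], which says that $\sum_i p_i^*p_i$ is a sum of commutators only if all $p_i$ vanish. That lemma is proved by evaluating at symmetric matrices of all sizes, and depends in turn on the fact that no nonzero nc polynomial vanishes at all of them.

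Our proof only needs to distinguish *words*, and for this one fixed tuple of $2\times2$ matrices is enough. The contribution is as follows.

(a) We show that every finite nonempty set of words contains a word of top weighted degree whose square is not a rotation of any product $u^*v$ of distinct members (Lemma 3.2). The full theorem then follows by reading off one coefficient (Theorem 3.3). No homogeneous decomposition and no result on polynomial identities is used, and the vanishing lemma of [KS08b] becomes the special case $f=0$.

(b) We deduce that the zero diagonal test, used in [BCKP11, Section 3.4] as a supplement to the Newton polytope, performs the whole reduction by itself (Corollary 4.1).

The ingredients are not new. The extreme point strategy is Reznick's. The use of the trace inner product in this setting comes from [KS08b]. Lemma 3.1 is the classical uniqueness of continued fractions in matrix form. The commutative version of (b) is [SZB13, Theorem 3], preceded by [Löf09, WM09], and our proof of (b) follows [SZB13] once Lemma 3.2 is available. We are not aware of an earlier occurrence of Lemma 3.2.

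## 2. Preliminaries

### 2.1. Words and cyclic equivalence.

Let $\langle\underline X\rangle$ be the set of words in $X_1,\dots,X_n$, including the empty word $1$, and let $\mathbb R\langle\underline X\rangle$ be the free algebra they span. Reversal of words extends to a linear involution $*$. We write $f\sim h$ if $f-h$ is a sum of commutators $pq-qp$, and put
$$\Theta^2:=\Big\{f\in\mathbb R\langle\underline X\rangle \;\Big|\; f\sim\sum_i g_i^*g_i\ \text{ for finitely many } g_i\in\mathbb R\langle\underline X\rangle\Big\}.$$

A *rotation* of a word $ab$ is the word $ba$. For a word $c$, let $\sigma_c(f)$ be the sum of the coefficients in $f$ of the distinct rotations of $c$. The linear functional $\sigma_c$ vanishes on $ab-ba$ for words $a,b$, hence on all commutators. Thus
$$f\sim h\quad\Longrightarrow\quad\sigma_c(f)=\sigma_c(h). \tag{1}$$
In particular, two words are equivalent under $\sim$ exactly when they are rotations of each other.

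### 2.2. Weighted degrees.

The exponent vector $d_w\in\mathbb N_0^n$ of a word $w$ counts the occurrences of each letter. For $\alpha\in\mathbb R^n$ put $\deg_\alpha w:=\langle\alpha,d_w\rangle$. This degree is additive under products and unchanged by rotation and reversal.

For a polynomial $h$, let $\deg_\alpha h$ and $\operatorname{mindeg}_\alpha h$ be the largest and smallest $\alpha$-degree of a word occurring in $h$. For $h=0$ they are $-\infty$ and $+\infty$, respectively. Following [BCKP11], define
$$\operatorname{cdeg}_\alpha f:=\min_{h\sim f}\deg_\alpha h,\qquad \operatorname{mincdeg}_\alpha f:=\max_{h\sim f}\operatorname{mindeg}_\alpha h=-\operatorname{cdeg}_{-\alpha}f.$$
Both extrema are attained, as the proof of Proposition 3.4 shows.

Let $W$ be the set of all words $w$ with
$$\operatorname{mincdeg}_\alpha f\le 2\deg_\alpha w\le\operatorname{cdeg}_\alpha f\qquad\text{for all }\alpha\in\mathbb R^n. \tag{2}$$
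The left inequality for $\alpha$ is the right inequality for $-\alpha$, so only the right one ever needs checking. Taking $\alpha=(1,\dots,1)$ shows that $W$ is finite. We also regard $W$ as a column vector, and write $W^*$ for the row vector of reversed words. If $W$ is empty, then $W^*GW$ means $0$.

## 3. The tracial Newton polytope theorem

We first find an extreme word, and then apply it to a decomposition of $f$.

### 3.1. Isolated words.

Let $\underline A=(A_1,\dots,A_n)$ consist of the symmetric matrices
$$A_j:=\begin{bmatrix}j+1&1\\1&0\end{bmatrix}.$$

**Lemma 3.1.** *A word $w$ is determined by the matrix $w(\underline A)$.*

*Proof.* Let $p_w,q_w$ be the entries of the first column of $w(\underline A)$. They are $1,0$ for the empty word, and
$$p_{X_jw}=(j+1)p_w+q_w,\qquad q_{X_jw}=p_w.$$
By induction $p_w>q_w\ge0$, with $q_w=0$ only for the empty word. Dividing $p_{X_jw}$ by $q_{X_jw}$ therefore gives quotient $j+1$ and remainder $q_w$. So Euclid's algorithm, applied to the first column, spells out the word. ∎

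Call a word $w\in S$ *isolated* in a set of words $S$ if
$$u,v\in S,\quad u^*v\sim w^*w\quad\Longrightarrow\quad u=v.$$

**Lemma 3.2.** *Let $S$ be a finite nonempty set of words and let $\alpha\in\mathbb R^n$. Then some word of maximal $\alpha$-degree in $S$ is isolated in $S$.*

*Proof.* Write $\|M\|^2=\operatorname{tr}(M^tM)$. Among the words of maximal $\alpha$-degree in $S$, choose $w$ with $\|w(\underline A)\|$ largest.

Suppose $u,v\in S$ and $u^*v\sim w^*w$. Then $\deg_\alpha u+\deg_\alpha v=2\deg_\alpha w$, so $u$ and $v$ also have maximal $\alpha$-degree. Since the $A_j$ are symmetric and the trace is invariant under rotation,
$$\operatorname{tr}\big(u(\underline A)^tv(\underline A)\big)=\operatorname{tr}\big((u^*v)(\underline A)\big)=\operatorname{tr}\big((w^*w)(\underline A)\big)=\|w(\underline A)\|^2.$$
By the choice of $w$,
$$\|u(\underline A)-v(\underline A)\|^2=\|u(\underline A)\|^2+\|v(\underline A)\|^2-2\|w(\underline A)\|^2\le0.$$
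Hence $u=v$ by Lemma 3.1. ∎

### 3.2. The Gram matrix.

**Theorem 3.3** ([BCKP11, Proposition 3.7]). *Let $f\in\mathbb R\langle\underline X\rangle$ and let $W$ be given by (2). If $f\sim\sum_i g_i^*g_i$, then every word occurring in some $g_i$ belongs to $W$. Consequently, $f\in\Theta^2$ if and only if*
$$f\sim W^*GW$$
*for some positive semidefinite matrix $G$. From such a $G$ of rank $r$ one can construct $g_1,\dots,g_r$ with $f\sim\sum_{i=1}^r g_i^*g_i$.*

*Proof.* Let $S$ be the set of words occurring in the $g_i$, and write $g_i=\sum_{u\in S}g_{i,u}u$. For the first claim we may assume $S\ne\varnothing$. Fix $\alpha$ and take $w$ from Lemma 3.2. Since $w$ is isolated, only diagonal terms of $\sum_i\sum_{u,v}g_{i,u}g_{i,v}\,u^*v$ are rotations of $w^*w$. By (1), every $h\sim f$ therefore satisfies
$$\sigma_{w^*w}(h)=\sum_i\ \sum_{\substack{u\in S\\ u^*u\sim w^*w}}g_{i,u}^2. \tag{3}$$
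The terms with $u=w$ make this sum positive, so a rotation of $w^*w$ occurs in $h$. Thus $\deg_\alpha h\ge2\deg_\alpha w\ge2\deg_\alpha u$ for all $u\in S$. As $h\sim f$ and $\alpha$ were arbitrary, $S\subseteq W$.

We can now write $g_i=G_i^tW$ with real column vectors $G_i$. Then $G:=\sum_iG_iG_i^t$ is positive semidefinite and $W^*GW=\sum_i g_i^*g_i\sim f$. Conversely, a positive semidefinite $G$ of rank $r$ factors as $\sum_{i=1}^rG_iG_i^t$, and $g_i:=G_i^tW$ gives $W^*GW=\sum_{i=1}^r g_i^*g_i$. ∎

### 3.3. The polytope.

For completeness we translate (2) into geometric terms, as in [BCKP11, Lemma 3.8]. The *tracial Newton polytope* of $f$ is the convex hull of the finite set
$$E(f):=\{d_c\mid c\in\langle\underline X\rangle,\ \sigma_c(f)\ne0\}.$$

**Proposition 3.4.** *For every $f\in\mathbb R\langle\underline X\rangle$ we have $W=\{w\in\langle\underline X\rangle\mid 2d_w\in\operatorname{conv}E(f)\}$.*

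*Proof.* By (1), each element of $E(f)$ is the exponent vector of a word in every $h\sim f$. Replacing each word of $f$ by a fixed representative of its rotation class gives an $h\sim f$ with no other exponent vectors. Hence $\operatorname{cdeg}_\alpha f=\max_{e\in E(f)}\langle\alpha,e\rangle$, where $\max\varnothing=-\infty$. So (2) says that no linear functional strictly separates $2d_w$ from $E(f)$. This is equivalent to $2d_w\in\operatorname{conv}E(f)$. ∎

The following example shows why Lemma 3.2 breaks ties by a norm.

**Example 3.5.** Write $X=X_1$, $Y=X_2$, and let $S$ consist of
$$w=XY^2XY,\qquad u=YX^2Y^2,\qquad v=YXY^2X.$$
All three words have exponent vector $(2,3)$. The word $w$ is lexicographically first if $X<Y$ and last if $Y<X$. It is nevertheless not isolated, because
$$w^*w=YX\cdot Y^2X^2Y^2XY\ \sim\ Y^2X^2Y^2XY\cdot YX=u^*v.$$
Here
$$w(\underline A)=v(\underline A)^t=\begin{bmatrix}182&53\\79&23\end{bmatrix},\qquad u(\underline A)=\begin{bmatrix}191&58\\56&17\end{bmatrix},$$
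with squared norms $42703$ and $43270$. The proof of Lemma 3.2 selects $u$.

## 4. The zero diagonal test

This section is an application and is not needed for Theorem 3.3.

Fix $f\in\mathbb R\langle\underline X\rangle$ and a finite set of words $V$. Call $w\in V$ *removable* from $V$ if it is isolated in $V$ and $\sigma_{w^*w}(f)=0$. Delete removable words one at a time, always testing in the current set, until none is left. Denote the result by $V_\infty$. Once the terms of $f$ have been collected by rotation classes, this is the supplementary test of [BCKP11, Section 3.4].

**Corollary 4.1.** *Let $f\in\mathbb R\langle\underline X\rangle$, let $W$ be given by (2), and let $V$ be a finite set of words.*

(1) *If $f\sim\sum_i g_i^*g_i$ with all $g_i\in\operatorname{span}V$, then all $g_i\in\operatorname{span}V_\infty$.*

(2) *$V_\infty\subseteq W$.*

(3) *$V_\infty$ does not depend on the order of the deletions, and $V_\infty=W_\infty$ whenever $V\supseteq W$.*

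*Proof.* (1) If $w$ is removable from $V$, then equation (3) holds with $S=V$ and $h=f$, and its left side is zero. So $g_{i,w}=0$ for all $i$. Repeat this at each deletion.

(2) Assume $V_\infty\ne\varnothing$, fix $\alpha$, and apply Lemma 3.2 to $V_\infty$. The resulting word $w$ is isolated but not removable, so $\sigma_{w^*w}(f)\ne0$. By invariance of $\sigma_{w^*w}$, a rotation of $w^*w$ occurs in every $h\sim f$. Hence $\operatorname{cdeg}_\alpha f\ge2\deg_\alpha w\ge2\deg_\alpha u$ for all $u\in V_\infty$.

(3) Suppose $U\subseteq V$ has no removable word. Then no word of $U$ is ever deleted, since the first such word would be removable from a superset of $U$, hence from $U$. So $V_\infty$ is the largest subset of $V$ with no removable word. If $V\supseteq W$, then by part (2) it is also the largest such subset of $W$. ∎

For $f\neq0$ one may take $V$ to be all words of length at most $\frac12\deg f$. The final set is then the same as if the linear programs of the Newton cyclic chip method had been solved first. We make no claim about which route is faster.

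**Example 4.2.** The inclusion in part (2) can be strict. For $f=XYX^2YX$ we have $W=\{X^2Y,\ XYX,\ YX^2\}$. Among the nine products $u^*v$ with $u,v\in W$, the only rotations of $X^4Y^2$ are the hermitian squares of $X^2Y$ and $YX^2$. Since $\sigma_{X^4Y^2}(f)=0$, both words are deleted, and $W_\infty=\{XYX\}$.

## 5. Conclusions

The tracial Newton polytope theorem follows from Reznick's extreme point argument with one additional step: ties in weighted degree are broken by the norm of a continued fraction matrix. The selected word has a hermitian square that survives modulo commutators with a positive coefficient. This proves the theorem, and it also explains why the zero diagonal test never stops outside the polytope.
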